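# Distributed Algorithms from Two-Party Protocols: Resolving a Conjecture of Bernstein and Nanongkai

Claude

*Autonomous unpublished manuscript*

## Abstract

Most superlinear lower bounds in the CONGEST model split the nodes between Alice and Bob and show that many bits must cross the cut $C$. Bernstein and Nanongkai [STOC'19] proposed a converse: for $t\ge n$, a two-party protocol with $\tilde O(t|C|)$ communication on every cut should imply an $\tilde O(t)$-round algorithm. They asked whether this holds at least for a natural class of problems.

We prove the conjecture for every problem with a *deterministic one-way* protocol. Here a problem is a function defined on all networks, with one common output; Alice's message depends only on her side; and $t(n)/n$ is non-decreasing. This gives $\tilde O(n)$-round algorithms for the exact integer determinant, the exact number of spanning trees and, with randomization, exact matching.

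In general the conjecture is false. Evaluating a Boolean circuit laid out on the network takes $\tilde O(|C|)$ communication on every cut, yet its round complexity is $\tilde\Theta(n^{4/3})$. A problem with a *randomized* one-way protocol and $t=O(n)$ can require $\Omega(n^2)$ rounds. Two weaker converses do hold under interaction, on networks of diameter $D$ with degree-sized inputs and outputs. Every algorithm that takes polynomially many rounds and sends at most $c\le n$ messages per edge can be simulated in $\tilde O(\min\{n\sqrt{cD},\,n^{4/3}c^{2/3}\})$ rounds, and this is tight. A *multi-party* protocol with $\tilde O(t|C|)$ communication on every partition gives $\tilde O(n\sqrt{tD})$ rounds.

All of our upper bounds rely on one technique, *Gomory–Hu elimination*, and on the model's unrestricted local computation.

## 1 Introduction

We study how communication complexity determines running time in the CONGEST model. A network is a connected $n$-node graph of diameter $D$. In each round, every node may send one *word* of $O(\log n)$ bits to each neighbor, and local computation is free. The input of a node $v$ has $O(\deg v)$ words, so $O(n^2)$ rounds suffice to collect the whole input. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors in $n$. Section 3 gives the details.

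Lower bounds between $n$ and $n^2$ usually come from the *Alice–Bob framework* [FHW12, CKP17]. The nodes are split between two players, and $C$ denotes the set of edges between the two sides. Say that a protocol has *rate* $t$ if it uses at most $t|C|$ words on every partition. A $t$-round algorithm gives a protocol of rate $O(t)$, so a lower bound on the rate is a lower bound on time.

Censor-Hillel, Khoury and Paz [CKP17] showed that weighted all-pairs shortest paths (APSP) has rate $\tilde O(n)$. Bernstein and Nanongkai [BN19] then found an $\tilde O(n)$-round algorithm. This led them to ask whether the framework is the only source of superlinear lower bounds, and to propose the following.

**Conjecture** [BN19, Section 5]. *For $t\ge n$, every graph problem with a two-party protocol of rate $\tilde O(t)$ has an $\tilde O(t)$-round algorithm.*

They doubted the statement in full generality and asked for a natural class of problems that satisfies it. They also proposed a weaker form, in which the protocol has only $\tilde O(t)$ rounds. To our knowledge, all of these questions have remained open.

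**Our results.**

*1. The conjecture holds for deterministic one-way protocols* (Theorem 4.1). Let $P$ be any function, defined on all networks, whose value all nodes must learn. Suppose that Alice, who sees only the smaller side of the cut, can send one deterministic message of $t(n)|C|$ words from which Bob computes $P$. If $t(n)\ge n$ and $t(n)/n$ is non-decreasing, then $P$ has a deterministic algorithm with $O(t\log^2 n+n\log^3 n)$ rounds. The protocol is used as a black box.

For example, a short two-party argument gives deterministic $O(n\log^3 n)$-round algorithms for the exact determinant of a matrix of $O(\log n)$-bit integers supported on the network, and for the exact number of spanning trees. It also gives a randomized algorithm for deciding exact (red–blue) perfect matching in the same time (Appendix A). We know of no earlier near-linear bound for these problems.

*2. Both forms of the conjecture are false* (Corollary 6.2). The counterexample is circuit evaluation, in which nodes hold gates and links carry wires. It has rate $O(1)$, so the Alice–Bob framework proves nothing about it. Its round complexity is nevertheless $\tilde\Theta(\min\{n\sqrt D,\,n^{4/3}\})$ for every $D\ge6$.

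The hypotheses of our first result are also needed. A problem with a randomized one-way protocol of rate $O(n)$ can require $\Omega(n^2)$ rounds at diameter 3 (Theorem 6.5). Even telling Alice the number $n$ changes the best general bound, to $\tilde\Theta(n\sqrt t)$ (Theorems 4.1 and 6.6).

*3. Low congestion implies speed* (Theorem 5.1). An algorithm with at most $c$ messages per edge is a single interactive protocol that is cheap on all cuts at once. If it takes any polynomial number of rounds, and each node $v$ outputs $O(\deg v)$ words, then it can be simulated in
$$\tilde O\big(\min\{n\sqrt{cD},\ n^{4/3}c^{2/3}\}\big)$$
rounds. This is optimal for all $c\le n$ and $D\ge 6$ (Theorem 6.1).

*4. With many players, cut arguments capture near-quadratic hardness at small diameter* (Theorem 5.2). A multi-party protocol of rate $t$ gives an $\tilde O(n\sqrt{tD})$-round algorithm, which is optimal for polylogarithmic $D$. So on networks of diameter $n^{o(1)}$, a problem has a truly subquadratic algorithm if and only if it has truly subquadratic multi-party rate. By Theorem 6.5, this fails for two players.

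**Other related works.** Limits of the Alice–Bob framework for specific problems appear in [CKP17, BCD+19]. Efron, Grossman and Khoury [EGK20] used multi-party reductions to prove lower bounds for approximate independent set. Draisma, Kushilevitz and Weinreb [DKW11] separated randomized three-party communication from all of its two-party partitions; Theorem 6.5 transfers their idea to networks. Our circuit lower bound turns distance into rounds of pointer chasing, following Nanongkai, Das Sarma and Pandurangan [NDP11].

The closest algorithmic work is Censor-Hillel's near-linear approximation of vertex cover [Cen26]. It partitions the network into parts that can each be gathered at one node, such that the edges between parts have a small vertex cover. Our Lemma 5.3 is a partition of the same kind, in which the *number* of these edges is small. Tree packings are used for fast broadcast in [CGK14, CCD+24, EGP26].

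**Techniques.** Gomory–Hu elimination merges clusters of nodes in $O(\log n)$ stages. Whenever a cluster is merged away, the connectivity between its leader and the new leader is at least a constant fraction of its boundary. A message whose length is proportional to the boundary can therefore be delivered quickly.

Several ingredients are known. The merging order is tree contraction [MR85] on a Gomory–Hu tree [GH61]. Replacing an input by another with the same summary is the Myhill–Nerode idea, used for streaming in [FMS+10] and for graphs in [BFL+16]. We also use the strong components of Benczúr and Karger [BK15], and speculative execution with rollback [Jef85].

**Remark.** Our algorithms use bidirectional links and may take exponential local time. Theorem 4.1 concerns one common output of $O(n)$ words, so it does not cover APSP itself.

## 2 High-Level Overview

A one-way protocol says what a node should send once it knows a whole side $A$ of a cut. In general no node can afford to learn that much. However, a node that receives Alice's message can invent *some* graph on $A$ that would have produced it. Bob cannot tell the invented graph from the real one, so the answer is unchanged. The receiver can then treat the invented graph as part of a larger side and apply the protocol again.

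It remains to choose the sides. Suppose that the rate is $n$. Since Alice does not know the size of Bob's side, her message has only $O(|A|\,|\partial A|)$ words, where $\partial A$ is the set of edges leaving $A$. If there are $\Omega(|\partial A|)$ edge-disjoint paths to the receiver, the message puts load $O(|A|)$ on an edge. Messages from disjoint sets then put total load $O(n)$, however their paths overlap. A Gomory–Hu tree supplies such sets and receivers.

For interactive protocols, we forward raw inputs as long as a time budget $T$ allows. Each node ends up simulated by a *host*, and only $\tilde O(n^2/T)$ edges join nodes with different hosts. Ball growing ensures that a typical such edge has its two hosts within distance $\tilde O(\sqrt T)$. With congestion $c$, the remaining messages travel a total distance of $\tilde O(cn^2/\sqrt T)$. This balances the budget at $T=n^{4/3}c^{2/3}$. The matching lower bound joins two dense graphs by $n^2/T$ edge-disjoint paths of length $\sqrt T$.

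## 3 Preliminaries

### 3.1 The CONGEST Model

The network $G=(V,E)$ is connected, simple and undirected. A word has $w=\Theta(\log n)$ bits, and constant factors in input sizes are absorbed into $w$. Each node $v$ starts with its *record*. This consists of a unique one-word ID, the IDs of its neighbors, a one-word label for each incident edge, and a private input of at most $\deg(v)$ words. Both endpoints of an edge see the same label. A network with its records is an *instance*.

An algorithm has *congestion* $c$ if it sends at most $c$ messages over each edge in the whole execution. Unless stated otherwise, randomized algorithms and protocols succeed with probability at least $2/3$.

### 3.2 Notation and Problem Definition

For a multigraph $H$, let $\partial_H A$ be the set of edges leaving $A$, and let $\lambda_H(u,v)$ be the minimum size of a cut separating $u$ from $v$. We write $\partial A$ for $\partial_G A$. The *piece* $G\langle A\rangle$ consists of the records of the nodes in $A$. It occupies $O(|A|^2+|\partial A|)$ words.

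**Definition 3.1 (Graph problem).** For each word size $w$, a graph problem $P$ assigns an output of $O(n)$ words to every instance, with any number $n\le 2^w$ of nodes. Every node must learn $P(G)$.

**Definition 3.2 (One-way protocol).** A one-way protocol of rate $t$ works for every instance and every nonempty $A\subset V$ with $|A|\le n/2$. Alice sees only $G\langle A\rangle$ and sends at most $t(n)|\partial A|$ words. From this message and $G\langle V\setminus A\rangle$, Bob computes $P(G)$. The protocol and the function $t$ may depend on $w$. Alice is not told $n$.

**Definition 3.3 (Multi-party protocol).** The nodes are partitioned among any number of players. Each player sees its own piece, the partition, and the set $C$ of edges between parts. The players write words on a blackboard, whose contents determine who writes next and who outputs the answer. They may use private coins. The rate is $t$ if at most $t|C|$ words are written, for every partition.

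### 3.3 Distributed Algorithmic Primitives

In a connected $n$-node graph, $O(n+K)$ rounds suffice to elect a leader, build a BFS tree and broadcast $K$ words held anywhere [Pel00]. So we may assume that nodes know $n$, and know $D$ within a factor of two. When several nodes know the same data, they agree on an object defined from it by taking the lexicographically first choice.

**Theorem 3.4** [CS08]. *Every multigraph $H$ has, for each $k$, a list of $k$ forests that uses each edge at most twice, such that every forest connects all pairs $u,v$ with $\lambda_H(u,v)\ge k$.*

This is the forest packing theorem for Eulerian graphs, applied after doubling all edges.

**Theorem 3.5** [BSS12, LLR95, AR98, RT87]. *For every simple graph $H$ on $p\le n$ nodes there is a multigraph $H'$ on the same nodes, with $O(p)$ distinct edges, such that:*

1. *$|\partial_H U|\le|\partial_{H'}U|\le3|\partial_H U|$ for every set $U$;*
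2. *each edge of $H'$, counted with multiplicity, can be assigned a path in $H$ between its endpoints, so that every edge of $H$ lies on $O(\log n)$ paths.*

For (1), take a linear-size sparsifier with approximation factor two and round its weights up. Then (2) follows from the $O(\log n)$ multicommodity flow–cut gap and randomized rounding.

**Theorem 3.6** [GH61]. *For every multigraph $H$ there is a tree on its nodes such that deleting any tree edge $uv$ defines a cut of $H$ of size exactly $\lambda_H(u,v)$.* We call this size the *capacity* of the tree edge.

## 4 The Algorithm

**Theorem 4.1.** *Let $P$ be a graph problem with a deterministic one-way protocol of rate $t$, where $t(n)\ge n$ and $t(n)/n$ is non-decreasing. Then $P$ has a deterministic algorithm with $O(t(n)\log^2n+n\log^3n)$ rounds. If Alice's message may also depend on $n$, then $\tilde O(n\sqrt{t(n)})$ rounds suffice.*

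We use two deterministic subroutines. The first lets pairs of nodes communicate at nearly their full edge connectivity.

**Lemma 4.2 (Routing).** *In $O(n\log^2n)$ rounds, all nodes can learn a multigraph $S$ on $V$ with $|\partial_S U|\ge|\partial U|$ for all $U$. Afterwards any set of at most $n$ messages, where message $i$ has $m_i$ words and goes from $u_i$ to $v_i$, can be delivered in*
$$O\Big(n\log^2n+\log n\cdot\sum_i \frac{m_i}{\lambda_S(u_i,v_i)}\Big)\text{ rounds.}$$

The second chooses the order of elimination. We maintain a partition of $V$ into *clusters*, initially singletons. Each cluster $A$ has a leader $r_A\in A$. A *move* $A\to B$ merges $A$ into $B$, which keeps its leader. A *stage* is a set of moves of distinct clusters in which no cluster both moves and receives.

**Lemma 4.3 (Schedule).** *From $S$ alone, one can compute $O(\log n)$ stages that end with a single cluster, such that every move $A\to B$ satisfies*
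$$|A|\le n/2\qquad\text{and}\qquad|\partial A|\le2\lambda_S(r_A,r_B).$$

The *frame* of a piece on $A$ consists of the set $A$, the edges leaving $A$ with their labels, and the partition of $A$ into connected components. The *summary* of the piece is its frame together with Alice's message.

> **Algorithm 1: Main algorithm**
>
> 1. Compute $S$ and the schedule. Every node holds its own record.
> 2. In each stage, do the following for all moves $A\to B$ in parallel.
>    - $r_A$ sends $r_B$ the piece it holds or that piece's summary, whichever is shorter, using Lemma 4.2.
>    - If $r_B$ receives a summary, it chooses any piece that has this summary.
>    - $r_B$ adds the received or chosen piece to its own.
> 3. The last leader evaluates $P$ on the instance it holds and broadcasts the result.

### 4.1 Correctness of the Main Algorithm

We claim that the leaders' pieces always form an instance $G'$ on $V$ such that $P(G')=P(G)$, and such that $G'$ and $G$ have the same labeled edges between distinct clusters. This holds initially, and merging clusters preserves it.

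Consider replacing $G'\langle A\rangle$ by a piece with the same summary. The frame is unchanged, so the new piece fits the records outside $A$, and the resulting graph is connected. Bob's piece and Alice's message are unchanged as well. Since $|A|\le n/2$, the protocol is correct on both instances, so they have the same value of $P$.

The replacements of one stage affect disjoint sets of records, so we can apply this argument to them one at a time. The last leader therefore outputs $P(G)$.

### 4.2 Correctness of the Schedule (Lemma 4.3)

Take a Gomory–Hu tree of $S$. Let $\rho$ be a centroid, that is, a node whose removal leaves components of at most $n/2$ nodes. Clusters will be connected in the tree, and the cluster of $\rho$ will never move. Hence every moving cluster has at most $n/2$ nodes. We maintain the following invariant, which holds initially by Theorem 3.6:

$$\text{if a tree edge of capacity }\gamma\text{ joins clusters }A\text{ and }B,\text{ then }\lambda_S(r_A,r_B)\ge\gamma.$$

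Suppose there are $p\ge2$ clusters. Contracting them gives a tree, in which at least $p/2+1$ clusters have degree at most two. Discard the cluster of $\rho$. Since a tree is bipartite, we can choose at least $p/4$ of the others that are pairwise non-adjacent. Each chosen cluster $A$ moves across its incident tree edge of largest capacity. There are thus $O(\log n)$ stages.

Let this edge have capacity $\gamma$ and lead to $B$. Every edge of $S$ leaving $A$ crosses the cut of one of the at most two tree edges leaving $A$. Therefore
$$|\partial A|\le|\partial_SA|\le2\gamma\le2\lambda_S(r_A,r_B).$$

Finally, suppose that $A$ has a second tree edge, of capacity $\gamma'\le\gamma$, leading to $B'$. Neither $B$ nor $B'$ moves in this stage, and
$$\lambda_S(r_B,r_{B'})\ge\min\{\lambda_S(r_B,r_A),\lambda_S(r_A,r_{B'})\}\ge\gamma'.$$
So the invariant is preserved. ∎

### 4.3 Correctness and Complexity of Routing (Lemma 4.2)

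We first divide the edges into subgraphs that are each known to all of their nodes.

Fix $k$ and a graph $H$. A *block* of $H$ is a maximal node set that induces a $2k$-edge-connected subgraph, where a single node qualifies. The blocks partition the nodes, and they can only merge when edges are added.

Among any $p\ge1$ blocks, at most $2k(p-1)$ edges join two different ones. Indeed, for $p\ge2$ their union induces a graph with a cut of fewer than $2k$ edges. This cut splits no block, and we apply induction to its two sides.

In Algorithm 2, an edge of $G[X]$ is *open* if it is not in $H$ and joins two different blocks of $H$.

> **Algorithm 2: Split$(X,k)$**
>
> *Input:* All nodes of $X$ know a common $k$-edge-connected spanning subgraph of $G[X]$.
>
> 1. Let $H$ be the graph on $X$ with no edges.
> 2. Repeat $O(\log n)$ times: every node broadcasts $8k$ of its open edges within $X$, or all of them if it has fewer. Add these edges to $H$.
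> 3. Let $E_X$ be the set of edges of $H$ between different blocks.
> 4. Call Split$(Y,2k)$ for every block $Y$ with $|Y|\ge2$.

**Claim 4.4.** *No edge is open after Step 2.*

*Proof.* Call a block *active* if it is incident to an open edge. Suppose that $p$ blocks are active before an iteration. Let $\mathcal B$ be the set of new blocks that contain at least one of them. Then $|\mathcal B|\le p$, and every new active block belongs to $\mathcal B$.

Let $a$ new active blocks contain exactly one old active block, and let $a'$ contain more. Then $a+2a'\le p$. A block of the first kind has a node with a remaining open edge. This node has just broadcast $8k$ edges, and all of them lead to other members of $\mathcal B$. Hence $8ka\le2\cdot2kp$, so $a\le p/2$. It follows that $a+a'\le3p/4$. ∎

We broadcast a spanning tree and call Split$(V,1)$. The input condition of each recursive call is met by $H[Y]$.

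By Theorem 3.4, the nodes of $X$ know $k$ spanning trees that use each edge at most twice. In one iteration every node puts $O(1)$ words on each tree, so the iteration takes $O(|X|)$ rounds. Calls with the same $k$ involve disjoint sets and run in parallel. Since $G$ is simple, no call has $k\ge n$. The total time is $O(n\log^2n)$.

By Claim 4.4, the sets $E_X$, taken over all calls, partition $E$. All nodes of $X$ know $E_X$.

**Constructing $S$.** The nodes of $X$ apply Theorem 3.5 to $(X,E_X)$ without communication, and obtain a multigraph $S_X$ with its paths. Let $S$ be the union of all the $S_X$. Then $|\partial U|\le|\partial_SU|\le3|\partial U|$ for every $U$. The multigraphs $S_X$ have $O(n\log n)$ distinct edges in total, and we broadcast them with their multiplicities.

**Delivering messages.** First broadcast all triples $(u_i,v_i,m_i)$. Then treat each power of two $k\le3n$ in turn, together with the messages for which $k\le\lambda_S(u_i,v_i)<2k$.

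All nodes compute the same $k$ forests in $S$ by Theorem 3.4. Replacing each forest edge by its path gives subgraphs $G_1,\dots,G_k$ of $G$. Each of these connects every current pair $u_i,v_i$. Each edge of $G$ lies in $O(\log n)$ of the subgraphs. Its endpoints know which ones, because they know the paths of the call that owns the edge. So we can run independent algorithms in all $G_j$ with slowdown $O(\log n)$.

Cut each message into $k$ parts of at most $\lceil m_i/k\rceil$ words, and tag each word with its message and position. Broadcast the $j$-th part in the sender's component of $G_j$. This takes
$$O\Big(\log n\cdot\Big(n+\sum_i\lceil m_i/k\rceil\Big)\Big)$$
rounds, where the sum is over the current messages. Summing over $k$ proves the lemma. ∎

### 4.4 Complexity of the Main Algorithm

**Lemma 4.5.** *The message of a move $A\to B$ has $O(|A|\,|\partial A|\,t(n)/n)$ words.*

*Proof.* If $|\partial A|\ge|A|$, the piece itself has $O(|A|\,|\partial A|)$ words.

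Otherwise, choose $|A|$ nodes outside $A$ that include all neighbors of $A$. Keep their edges to $A$, join them by a path, and give them empty inputs. Together with Alice's piece, they form an instance with $2|A|$ nodes. Alice sends the same message in this instance, so its length is at most
$$t(2|A|)\,|\partial A|\le2|A|\,|\partial A|\,t(n)/n.$$
The frame adds $O(|A|)$ words. ∎

By Lemmas 4.3 and 4.5, a move of $A$ contributes $O(|A|\,t(n)/n)$ to the sum in Lemma 4.2. The moving clusters of a stage are disjoint, so this sum is $O(t(n))$. A stage therefore takes $O(n\log^2n+t(n)\log n)$ rounds. This proves the first part of Theorem 4.1.

If Alice's message depends on $n$, correctness is unaffected, because $G'$ always has $n$ nodes. Writing $t=t(n)$, the message of a move has
$$O\big(\min\{t|\partial A|+|A|,\ |A|^2+|\partial A|\}\big)=O\big(|A|\sqrt t\,|\partial A|\big)$$
words. The sum in Lemma 4.2 is then $O(n\sqrt t)$, which proves the second part. ∎

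## 5 Simulating Interactive Protocols

**Theorem 5.1.** *Let $\mathcal A$ be an algorithm with $\operatorname{poly}(n)$ rounds and a known congestion bound $c\ge1$, in which each node $v$ outputs $O(\deg v)$ words. Its outputs can be computed in $\tilde O(\min\{n\sqrt{cD},\,n^{4/3}c^{2/3}\})$ rounds. The simulation uses no randomness beyond that of $\mathcal A$.*

**Theorem 5.2.** *If a graph problem has a multi-party protocol of rate $t\ge1$ on some class of instances, then it has an $\tilde O(n\sqrt{tD})$-round algorithm on that class, with the same error probability.*

Both proofs assign each node to a *host*, which learns the node's record and simulates it. The node is a *guest* of its host. An edge is *split* if its endpoints have different hosts.

**Lemma 5.3 (Hosting).** *For $0<h\le1$, hosts can be assigned deterministically in $\tilde O(n/h)$ rounds so that $O(hn\log n)$ edges are split. All nodes know the assignment. In the same time, the hosts can return $O(\deg v)$ words to each guest $v$.*

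*Proof.* Follow the schedule of Lemma 4.3. Each leader holds the records of those nodes of its cluster that have no host yet. Consider a move $A\to B$, and let $\lambda=\lambda_S(r_A,r_B)$.

- If $\lambda\ge h|A|$, then $r_A$ forwards these records to $r_B$. This contributes $O(|A|^2+|\partial A|)/\lambda=O(|A|/h)$ to the sum in Lemma 4.2.
- Otherwise $r_A$ becomes their host. In this case $|\partial A|<2h|A|$.

The last leader hosts all remaining nodes. The time is $\tilde O(n/h)$, and outputs are returned by reversing the moves.

Let $uv$ be split, where $u$ gets its host no later than $v$. Then $u$ gets its host in a move of some cluster $A$. If $v$ were in $A$, it would get the same host. So $uv\in\partial A$. Each stage thus accounts for at most $2hn$ split edges. ∎

*Proof of Theorem 5.2.* Let $T=n\sqrt{tD}$, and apply Lemma 5.3 with $h=n/T$. Broadcast the $\tilde O(n^2/T)$ split edges. The hosts now act as the players, and each blackboard word is broadcast in $O(D)$ rounds. The total time is $\tilde O(T+tDn^2/T)=\tilde O(T)$. ∎

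Conversely, an $R$-round algorithm gives a multi-party protocol of rate $O(R)$. This proves the equivalence stated in the introduction.

### 5.1 The Simulation for Theorem 5.1

When $D$ is large, we cannot afford a global broadcast for each message. We therefore divide the network into regions, by ball growing [Awe85] with the layer count of Even and Tarjan [ET75].

**Lemma 5.4.** *For an integer $\ell\ge1$, the network can be partitioned in $O(n\log n)$ rounds into connected regions, each with a spanning tree of depth $O(\ell\log n)$, such that at most $4n^2/\ell^2$ edges join different regions.*

*Proof.* A token walks around a spanning tree and stops at each node that is still unassigned. Let $B_i$ be the ball of radius $i$ around this node in the unassigned subgraph, and let $L_i$ be the set of nodes at distance exactly $i$. If $B_\ell$ is a whole component, it becomes a region, in $O(|B_\ell|)$ rounds.

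Otherwise, some $1\le j\le\lceil\log n\rceil$ satisfies $|B_{(j+1)\ell}|\le2|B_{j\ell}|$. By averaging, some $i$ with $j\ell\le i<(j+1)\ell$ has $|L_i|+|L_{i+1}|\le4|B_i|/\ell$. Make $B_i$ a region. It has at most
$$|L_i|\,|L_{i+1}|\le4n|B_i|/\ell^2$$
edges to the remaining nodes. Finding it takes $O(\ell\log n)$ rounds, by BFS and a pipelined count of the layers. This is $O(|B_i|\log n)$, since $|B_i|\ge\ell$. Summing both bounds over the regions proves the lemma. ∎

Set
$$T=\min\{n\sqrt{cD},\,n^{4/3}c^{2/3}\},\qquad i_1=\lceil\log D\rceil,\qquad i_0=\min\{i_1,\lceil\log\sqrt T\rceil\}.$$
The only region of level $i_1$ is $V$. For $i=i_1-1$ down to $i_0$, apply Lemma 5.4 with $\ell=2^i$ inside every region of level $i+1$. The resulting regions have level $i$ and are its *children*.

Inside each region of level $i_0$, apply Lemma 5.3 with $h=n/T$. The children of this region are the guest sets of its hosts. Records and outputs also contain words for the edges that leave the region. There are only $O(n^2/T)=O(n)$ such edges, so they do not affect the time bound. The whole preparation takes $\tilde O(T)$ rounds.

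Each host draws the random bits of its guests once, so we may treat $\mathcal A$ as deterministic. We extend the program of each node to impossible message histories by letting it send nothing.

An *event* is a message of $\mathcal A$ on a split edge. Its *time* is the triple (round, sender, receiver), ordered lexicographically. A time fits in $O(1)$ words. The *weight* of an event is $2^i$, where $i\ge i_0$ is the lowest level at which both endpoints lie in one region.

A host does not know when its guests will next receive an event. We therefore let regions run ahead and undo the work that turns out to be premature. The *state* of a region or guest set $Q$ is a clock $\theta$ and a log of events addressed to $Q$, all with time at most $\theta$. Each event is stored by the host of its receiver.

A state defines the *isolated run* of $Q$, in which the nodes of $Q$ execute $\mathcal A$ from the beginning. Messages on unsplit edges are delivered normally. Up to time $\theta$, the events received are exactly those in the log. After $\theta$, events between nodes of $Q$ are delivered, and nothing arrives from outside $Q$.

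Let $e_1,e_2,\dots$ be the events sent by $Q$ after $\theta$ in this run, in order. The procedure Advance$(Q)$ must log a prefix $e_1,\dots,e_j$ whose receivers all lie in $Q$, and return one of three reports:

- *done*, with time $\infty$, if there is no $e_{j+1}$;
- *exit*, with the event $e_{j+1}$ and its time, if its receiver is outside $Q$;
- *pause*, with the time of $e_j$, if $Q$ has level $i$ and the prefix has weight at least $2^i$.

For a guest set, the host returns *done* or *exit* without communication. Regions use Algorithm 3.

> **Algorithm 3: Advance$(Q)$**
>
> Do the following twice, and then return *pause*.
>
> 1. Run Advance on all children of $Q$ in parallel.
> 2. Find the earliest report and broadcast it in $Q$. Let $\theta'$ be its time. If it is *done*, return it.
> 3. Every host in $Q$ deletes its log entries later than $\theta'$ and sets its clock to $\theta'$.
> 4. If the report is an *exit* whose receiver is outside $Q$, return it. If it is an *exit* whose receiver is in $Q$, log its event.

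Starting from empty logs, we call Advance$(V)$ until it reports *done*. The hosts then return the outputs to their guests.

### 5.2 Correctness of Advance

We verify the specification by induction on the level $i$ of $Q$. Consider one pass through Steps 1–4, starting with clock $\theta$.

By the choice of $\theta'$, no event leaves a child strictly between $\theta$ and $\theta'$ in that child's isolated run. Messages sent in a round depend only on messages received in earlier rounds. By induction on rounds, the children's isolated runs therefore send the same messages as the isolated run of $Q$, up to and including time $\theta'$.

Thus a returned *done* or *exit* report is correct. In the remaining cases, the new log entries are exactly the events of $Q$'s run with times in $(\theta,\theta']$. In particular, the new state defines the same isolated run as the old one.

If the earliest report was a *pause*, all events logged by that child survive, and they weigh at least $2^{i-1}$. If it was an *exit* to another child, its event weighs $2^i$. Two passes therefore log weight at least $2^i$, as a *pause* requires.

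The isolated run of $V$ from empty logs is the true execution of $\mathcal A$. So when Advance$(V)$ reports *done*, every host knows all messages received by its guests.

### 5.3 Complexity of the Simulation

Let $\tau_i$ bound the time of Advance at level $i$. Then $\tau_i\le2\tau_{i-1}+O(2^i\log n)$, so $\tau_i=O(2^i\log^2n)$. If $W$ is the total weight of the true events, there are at most $W/2^{i_1}+1$ calls on $V$. They take $\tilde O(W+D)$ rounds.

There are $\tilde O(n^2/T)$ split edges whose events weigh $2^{i_0}$. For $i>i_0$, there are $O(n^2/4^i)$ whose events weigh $2^i$. Such levels exist only when $2^{i_0}\ge\sqrt T$. Hence
$$W=\tilde O\Big(\frac{cn^2}{T}\,2^{i_0}\Big)=\tilde O\Big(\frac{cn^2}{T}\min\{D,\sqrt T\}\Big)=\tilde O(T).$$
This proves Theorem 5.1. ∎

## 6 Lower Bounds

### 6.1 Congestion and Circuit Evaluation

In *circuit evaluation*, each node $v$ holds $O(\deg v)$ Boolean gates of fan-in at most two, including constants and copy gates. Each link carries at most one wire. The task is to find the value of a designated gate. A gate that depends on a cycle or on a missing wire has the value "undefined", so no promise is needed.

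**Theorem 6.1.** *For all $1\le c\le n$ and $D\ge6$, there is a network with $\Theta(n)$ nodes and diameter at most $D$, and a Boolean function of its inputs, with the following properties. A deterministic algorithm with congestion $c$ and $\operatorname{poly}(n)$ rounds computes the function at one node. Every randomized algorithm that does so needs*
$$\Omega\big(\min\{n\sqrt{cD},\,n^{4/3}c^{2/3}\}/\log^2n\big)$$
*rounds. For $c=1$, the function is a special case of circuit evaluation.*

**Corollary 6.2.** *On networks of diameter at most $D\ge6$, circuit evaluation has deterministic and randomized round complexity $\tilde\Theta(\min\{n\sqrt D,n^{4/3}\})$. Both forms of the conjecture fail for it with $t=n$.*

*Proof.* Sending the value of each wire once it is known has congestion one. Theorems 5.1 and 6.1 give the two bounds.

In the same way, two players need only $O(|C|)$ words and $O(|C|)$ rounds. For the weaker form of the conjecture, they first exchange the sizes of their sides. They use this protocol if $|C|<n$, and otherwise one player sends its whole piece. This has rate $O(n)$ and $O(n)$ rounds. ∎

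We prove Theorem 6.1 through a query problem. The input consists of tables $z_1,\dots,z_k:\{0,\dots,N-1\}\to\{0,\dots,N-1\}$, where $N$ is a power of two. Put $p_1=0$ and $p_{i+1}=z_i(p_i)$. Let $f(z)$ be the parity of $p_{k+1}$.

**Lemma 6.3.** *A randomized algorithm that makes at most $kN/1000$ queries, in at most $k/100$ adaptive batches, computes $f$ with worst-case success probability below $0.6$.*

*Proof.* Let the tables be independent random permutations, and fix the algorithm's coins. Let a query reveal a whole entry. Whenever a batch would bring the number of queried entries of a table above $N/10$, add the rest of that table to the batch. At most $kN/100$ entries are now queried in total.

Call $(i,p_i)$ a *path entry*. Condition on the answers to any initial sequence of batches. The tables remain independent, and each is a uniform completion of its known entries. Suppose that some path entry is unqueried, and let $(i,p_i)$ be the first one. Then $p_{i+1}$ is uniform on at least $0.9N$ values. Each later $p_j$ is its image under an independent permutation, so it takes any given value with probability at most $1/(0.9N)$.

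Hence every new query in the next batch, except $(i,p_i)$, hits a path entry with probability at most $1/(0.9N)$. The expected number of path entries ever queried is at most $k/100+k/90<0.03k$. So all $k$ are queried with probability below $0.03$. If one remains unqueried, either parity of $p_{k+1}$ has conditional probability at most $5/9$. Finally, $0.03+5/9<0.6$. ∎

We use the round-preserving lifting theorem for the inner product.

**Theorem 6.4** [CFK+21, Section 5]. *Let $f$ have $m$ input bits, and let $g$ be at least a sufficiently large constant times $\log m$. Replace each input bit by the inner product modulo 2 of a $g$-bit string of Alice and a $g$-bit string of Bob. Suppose that a public-coin protocol computes the composed function with $K$ bits, $r$ rounds and error $\varepsilon$. Then $f$ can be computed with $O(K/g+1)$ queries in $r$ batches, with error $\varepsilon+2^{-\Omega(g)}$.*

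*Proof of Theorem 6.1.* Let
$$\ell=\lfloor\min\{D-5,\,n^{2/3}c^{1/3}\}\rfloor,\qquad T=n\sqrt{c\ell},\qquad b=\lceil n/\sqrt T\rceil.$$
Then $n\le T\le n^2$. It follows that $b^2=\Theta(n^2/T)$, $b\le2\sqrt n$ and $b\ell\le2n$. Moreover, $n^{2/3}\le cb^2\le4n^{3/2}$.

**The network.** A *corridor* has layers $L_0,\dots,L_{\ell+1}$ of $b$ nodes each, and consecutive layers are completely joined. It contains $b^2$ edge-disjoint end-to-end paths: the path $(x,y)$ alternates between positions $x$ and $y$. At each end there are $n$ *workers* and $n$ *relays*. Every relay is adjacent to all workers at its end and to all nodes of the end layer. There are $\Theta(n)$ nodes, and the diameter is $\ell+5$.

**The circuit.** Take $g=\Theta(\log n)$ as in Theorem 6.4, and let $\beta=2g\lceil\log n\rceil$. Put $k=\lfloor cb^2/(2\beta)\rfloor$, and choose a power of two $N\le n^2$ with $kN=\Theta(n^2/\beta)$. The function is $f$ composed with the inner product. Each player's share of a table entry has at most $\beta$ bits.

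List Alice's shares table by table, and distribute them in consecutive runs of length $\lceil kN/n\rceil$ to the workers at one end. Do the same for Bob at the other end. A worker holds $O(n/\beta)$ entries, from $O(k/n+1)$ tables.

To read a table, pass the address and a partial result through the workers that store it. Each worker compares the address with its entries and inserts the matching share, if it has one. This takes $O(\beta)$ gates per entry, and so $O(n)$ gates per worker. In step $i$, the address $p_i$ goes to both ends. Alice's share returns through the corridor, and Bob's last worker for that table computes $p_{i+1}$.

At most $2\beta k\le cb^2$ wires cross the corridor, so we can put at most $c$ on each of its paths. At either end, we route each wire through one relay, chosen greedily. A worker is an endpoint of $O(c+\beta)$ wires, and an end-layer node of at most $cb$. Both numbers are $o(cn)$. So only $o(n)$ links at either endpoint already carry $c$ wires, and a suitable relay always exists.

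Evaluating this fixed circuit has congestion $c$. For $c=1$, every node has $O(\deg v)$ gates, including the copy gates along the wires.

**The reduction.** Consider an $R$-round algorithm, and make its coins public. Alice simulates her end together with $L_0$, and Bob simulates his end together with $L_{\ell+1}$. The middle layers have no secret input, so both players initially know their states.

Information from $L_{\ell+1}$ needs more than $\ell$ rounds to reach $L_0$, and conversely. Each player can therefore simulate $\ell$ rounds alone. The players then exchange the messages that they sent into the middle layers, and both update the states of those layers. Repeating this gives a protocol with $O(R/\ell+1)$ rounds and $O(Rb^2\log n+1)$ bits.

By Theorem 6.4 and Lemma 6.3, either $R=\Omega(k\ell)$ or $Rb^2=\Omega(kN)$. Since $cb^2\ell=\Theta(T)$, both cases give $R=\Omega(T/\beta)$. ∎

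### 6.2 The Hypotheses of Theorem 4.1

**Theorem 6.5.** *There is a graph problem with a randomized one-way protocol of rate $O(n)$ that requires $\Omega(n^2)$ randomized rounds on networks of diameter 3.*

*Proof.* For $s\ge2$, let $G_s$ consist of three $s$-cliques with fixed IDs, joined by a triangle on one node of each. Choose a prime $q$ with $\log q=\Theta(s^2w)$, so that the inputs of a clique can encode an element of $\Gamma=\mathrm{SL}_2(q)$. The answer is 1 if the instance is some $G_s$ whose cliques encode $x,y,z$ with $xyz=1$. Otherwise it is 0.

If $|A|\le3|\partial A|$, Alice sends her whole piece. In $G_s$, this case covers every partition that splits a clique. So in the remaining case, the answer is 0 unless her piece is one clique of $G_{|A|}$. If it is, she sends its name and an equality fingerprint of its element, in $O(1)$ words. Bob checks that he holds the other two cliques, solves $xyz=1$ for the missing element, and compares fingerprints.

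For the lower bound, we use the mixing inequality for $\Gamma$ [Gow08, BNP08]. With $d=(q-1)/2$, all sets $X,Y,Z\subseteq\Gamma$ satisfy
$$\Big|\#\{(x,y,z)\in X\times Y\times Z:xyz=1\}-\frac{|X||Y||Z|}{|\Gamma|}\Big|\le\sqrt{|X||Y||Z||\Gamma|/d}.$$
Compare the uniform distribution on the solutions of $xyz=1$ with the uniform distribution on $\Gamma^3$. By this inequality, they differ by at most $d^{-1/2}$ on each product set.

Fix the coins of an $R$-round algorithm. The messages on the triangle and the output of one node partition $\Gamma^3$ into $2^{O(Rw)}$ product sets. A correct algorithm distinguishes the two distributions with advantage at least $1/3-1/|\Gamma|$. Hence $2^{O(Rw)}=\Omega(\sqrt d)$, and $R=\Omega(s^2)$. ∎

**Theorem 6.6.** *Let $n=ps$ and $t=s^2$, with $p,s\ge2$. There is a problem on $n$-node instances that requires $\Omega(n\sqrt t)$ randomized rounds at diameter $O(\log n)$. It has a deterministic one-way protocol of rate $O(t)$ if Alice is told $n$, and a deterministic multi-party protocol of rate $O(t)$.*

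*Proof.* Take $p$ cliques of size $s$ with fixed IDs, and join them by a bounded-degree expander on one node of each. Each clique holds $\sigma=s(s-1)w$ input bits. On this network the answer is a Boolean function $F$ of all $p\sigma$ bits, chosen below. On other instances it is 0.

Let $|A|\le n/2$, and suppose that $A$ contains $a$ whole cliques and splits $a'$ others. Then $|\partial A|\ge a'$. Also, $\Omega(a)$ expander edges leave the $a$ whole cliques, and all but $O(a')$ of them are in $\partial A$. Thus $|\partial A|=\Omega(a+a')=\Omega(|A|/s)$, and the piece on $A$ has $O(s|A|)=O(t|\partial A|)$ words. So Alice can send her piece, or report that it does not fit the network. With many players, all but a largest one do the same.

In a deterministic $R$-round algorithm, the behavior of a clique is a function of its $\sigma$ bits and the $O(Rw)$ bits that it receives. Such algorithms compute at most $\exp(p\,2^{\sigma+O(Rw)})$ different functions. A random $F$ agrees with a given function on two thirds of the inputs with probability $\exp(-\Omega(2^{p\sigma}))$.

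If $Rw$ is a small enough constant fraction of $p\sigma$, a union bound gives an $F$ that no such algorithm approximates. By fixing coins, no randomized $R$-round algorithm computes this $F$. So it requires $\Omega(ps^2)=\Omega(n\sqrt t)$ rounds. ∎

For $p=s$, the rate is $O(n)$ and the lower bound is $\Omega(n^{3/2})$. Bob can tell Alice the size of his side in one word. The conjecture therefore fails already for deterministic protocols with two messages.

## 7 Open Problems

Theorem 4.1 cannot be extended to all interactive protocols, but it may extend to structured ones. A natural test is linear programming with one variable and one neighborhood constraint per node. Can such programs be solved to high accuracy in $\tilde O(n)$ rounds?

For deterministic protocols with a constant number of messages and rate $O(n)$, the worst-case round complexity lies between $\Omega(n^{3/2})$ and $O(n^2)$. Our lower bound is not explicit. We would like to know the right exponent, and to have an explicit example.

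Finally, our simulations send different messages to different neighbors. The algorithm of [BN19] works even in the broadcast version of the model. Does some analogue of Theorem 4.1 hold there?

## Appendix A: Determinants, Spanning Trees and Exact Matching

A matrix $M$ indexed by $V$ is *supported on the network* if $M_{uv}=0$ whenever $u$ and $v$ are distinct and non-adjacent. Node $u$ knows row $u$.

**Corollary A.1.** *Each of the following takes $O(n\log^3n)$ rounds:*

1. *computing $\det M$ exactly and deterministically, for a matrix supported on the network whose entries are $O(\log n)$-bit integers, or polynomials of degree at most one over a prime field of size $\operatorname{poly}(n)$;*
2. *counting the spanning trees of $G$ exactly and deterministically;*
3. *deciding with high probability, for a red–blue coloring of the edges, whether some perfect matching has exactly $j$ red edges.*

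*Proof.* For (1), Theorem 4.1 shows that it suffices to give a one-way protocol with $O(|A|\,|\partial A|)$ words. We start with integer entries.

Let $J$ be the set of endpoints of the cut edges, and let $I=A\setminus J$. Alice's rows vanish outside the columns $I\cup J$, and Bob's rows vanish on $I$. If her rows are dependent, or have rank less than $|I|$ on the columns $I$, she reports that $\det M=0$. Otherwise, unimodular row operations bring her rows to the form
$$\begin{pmatrix}U&*\\0&L\end{pmatrix},$$
where $U$ is a nonsingular $|I|\times|I|$ matrix, and $L$ has $r=|A|-|I|$ independent rows and $|J|$ columns. She sends the set $A$, the number $\det U$, the matrix $L$, and the determinant of her row operations. By block triangularity, Bob can then compute $\det M$. It remains to make $L$ short.

By Hadamard's inequality, every maximal minor of her original rows has absolute value $2^{O(|A|w)}$. Up to sign, each $r\times r$ minor of $L$ times $\det U$ is such a minor. So the same bound holds for $\det U$ and, by the Cauchy–Binet formula, for the determinant $\Delta$ of the lattice spanned by the rows of $L$.

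Every lattice of rank $r$ has a basis $b_1,\dots,b_r$ with $\prod_i\|b_i\|\le r^r\Delta$ [LLS90]. Alice chooses her row operations so that $L$ is this basis. Its rows are nonzero integer vectors, so they can be written in
$$O\Big(|J|\sum_i(1+\log\|b_i\|)\Big)=O(|\partial A|\,|A|\,w)\text{ bits.}$$

Over $\mathbb F_q[x]$, the same argument applies with degrees in place of bit lengths. All maximal minors have degree at most $|A|$. A polynomial matrix of full row rank has a row-reduced form, in which the row degrees sum to the largest degree of a maximal minor [For75]. In this form, $L$ has $O(|A|\,|J|)$ coefficients.

For (2), take the Laplacian and replace the row of one node by the corresponding unit vector. By the matrix-tree theorem, the determinant is the number of spanning trees.

For (3), we use the standard Pfaffian test (see [MVV87]). Assume that $n$ is even, since otherwise the answer is no. For each edge $uv$, choose a random $\rho_{uv}\in\mathbb F_q$, where $q$ is a sufficiently large prime of size $\operatorname{poly}(n)$. Set $M_{uv}=-M_{vu}$ equal to $\rho_{uv}x$ if the edge is red, and to $\rho_{uv}$ otherwise. Then $\det M=\operatorname{Pf}(M)^2$, which determines the Pfaffian up to sign.

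The coefficient of $x^j$ in the Pfaffian is a polynomial of degree at most $n/2$ in the $\rho_{uv}$. It is a nonzero polynomial exactly when the required matching exists. In that case it evaluates to zero with probability at most $n/q$, by the Schwartz–Zippel lemma. ∎
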